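\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{An All-or-Nothing Rank Threshold for Low-Rank Methods\\ Applied to the Maximum Stable Set SDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper establishes a threshold for the rank that a polynomial-time method needs in order to solve the maximum stable set semidefinite program (SDP). If the edge constraints of an $n$-vertex graph may be violated by a relative amount $\epsilon$, then rank $O(\epsilon^{-2}\log n)$ suffices to reach a fraction $1-\epsilon$ of the optimal value. It is shown that almost nothing can be achieved slightly below this rank, even when the SDP has an optimal solution of rank one. Specifically, for every $\delta\in(0,1/2)$ there is $\gamma>0$ such that, for $n^{-\gamma}\le\epsilon\le1/2$ and rank at most $\gamma\epsilon^{-2}\log n/\log(1/\epsilon)$, it is NP-hard to exceed the value $n^{\delta}$ on instances with a rank-one optimal solution of value at least $n^{1-\delta}$. This extends the H{\aa}stad--Zuckerman inapproximability theorem from stable sets to Burer--Monteiro factorizations of polynomial rank, and to their augmented Lagrangian subproblems. For exactly feasible solutions of rank $r$, which lose at most a factor $\lceil n/r\rceil$, a loss of $n^{1-\delta}/r^2$ is shown to occur unconditionally, and polynomial hardness is proved up to rank $n^{1/4}$ under randomized reductions.
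\end{abstract}

\section{Introduction}

Very large \emph{semidefinite programs} (SDPs) are often solved by storing only a thin factor of the matrix variable. The hope is that an instance with a low-rank solution can be solved without ever forming a matrix of much higher rank. The method HALLaR of Monteiro, Sujanani and Cifuentes \cite{MSC} is a prominent example. It solves maximum stable set SDPs with millions of vertices, and its authors identify the small rank of its iterates as a major reason. Their analysis, however, limits the rank only through the number of Frank--Wolfe steps, and their bound on that number does not involve the rank of an optimal solution.

This paper asks whether any polynomial-time method can turn the existence of a low-rank solution into a guarantee for this class of SDPs. For a graph $G=([n],E)$ with $m$ edges, the SDP is
\begin{equation}\label{P}\tag{P}
\vartheta(G):=\max\ \{\one^TX\one\ :\ \mathcal AX=0,\ X\in\Delta^n\},
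\end{equation}
where $\mathcal AX:=(X_{ij})_{ij\in E}\in\RR^m$ and $\Delta^n:=\{X\succeq0:\tr X\le1\}$. The Lov\'asz number $\vartheta(G)$ lies between the stability number $\alpha(G)$ and the least number of cliques that cover $G$ \cite{Lov}.

\paragraph{Low-rank approach.}
Following Burer and Monteiro \cite{BM}, substitute $X=YY^T$ with $Y\in\RR^{n\times r}$, and denote the resulting optimal value by $\vartheta_r(G)$. Then $\vartheta_1=\vartheta_2=\alpha$ \cite{BMZ}, while $\vartheta_r=\vartheta$ for $r\ge\sqrt{2(m+1)}$ \cite{Bar,Pat}. In particular, \eqref{P} has a rank-one optimal solution exactly when $\alpha(G)=\vartheta(G)$.

For the MaxCut SDP, a few extra columns remove almost all of the difficulty: rank $r$ loses only a fraction $O(1/r)$ of the optimal value, and local search attains this \cite{BOV,MMMO}. For \eqref{P}, it is NP-hard to approximate $\vartheta_1$ within $n^{1-\delta}$ \cite{Has,Zuc}. Coloring the rows of $Y$ by their sign patterns gives $\vartheta_r\le3^r\alpha$, so this hardness persists while $r$ is a small multiple of $\log n$. That argument leaves open the possibility that, say, $\log^2n$ columns always suffice when a rank-one solution exists.

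\paragraph{Outline of the results.}
Call $X\in\Delta^n$ \emph{$\epsilon$-feasible} if
\[
|X_{ij}|\le\epsilon\sqrt{X_{ii}X_{jj}}\qquad\forall\, ij\in E .
\]
A random projection of a solution of \eqref{P} is $\epsilon$-feasible, has rank $O(\epsilon^{-2}\log n)$, and has value at least $(1-\epsilon)\vartheta(G)$. The main result, Theorem~\ref{thm:main}, shows that this guarantee collapses when the rank is lowered by a factor of order $\log(1/\epsilon)$. It then becomes NP-hard to exceed the value $n^\delta$, even on graphs with $\alpha(G)=\vartheta(G)\ge n^{1-\delta}$. The result covers all tolerances down to $n^{-\gamma}$, and hence polynomially large ranks. For comparison, a single vertex gives the value one.

Theorem~\ref{thm: exact} treats exactly feasible solutions of larger rank. It shows that the worst-case ratio $\vartheta/\vartheta_r$ lies between $n^{1-o(1)}/r^2$ and $\lceil n/r\rceil$, and that a polynomial loss against the best rank-one solution cannot be avoided efficiently up to $r=n^{1/4}$.

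\paragraph{Impact on low-rank solvers.}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time combination of local search, escape steps and multiplier updates can keep its rank polylogarithmic on all instances of \eqref{P} with a rank-one solution. This remains true if the method need only reach a fraction $n^{-0.99}$ of the optimal value. The obstruction is already present in the first augmented Lagrangian (AL) subproblem (Corollary~\ref{cor:AL}).

These are worst-case statements, and the constant $\gamma$ is small. They do not apply to perfect graphs, and they assume only the existence of a rank-one solution, not its uniqueness. They show that an explanation of the small ranks reported in \cite{MSC} must use some further property of the instances.

\paragraph{Related works.}
Waldspurger and Waters \cite{WW} show that factorized SDPs can have spurious second-order critical points up to rank about $\sqrt{2m}$, even when the solution has rank one. Such results obstruct local search, but not algorithms in general. In the other direction, Ding, Lu and Yang \cite{DLY} prove that AL subproblems inherit low rank when the primal solution is unique and strictly complementary and the multiplier is nearly optimal. Second-order critical points of factorized theta SDPs are studied in \cite{Gro}.

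Among hardness results, the closest is that of Chawin and Haviv \cite{CH}. For large constant $d$ and $\epsilon\in[2^{-O(d)},1/7]$, they show that positive semidefinite matrix completion with entrywise error $\epsilon$ remains NP-hard when the rank may grow from $d$ to a multiple of $d/(\epsilon^2\log(1/\epsilon))$. Guruswami, Ren and Tang \cite{GRT} prove rank gaps under a rank-one promise for matrix spaces over finite fields. These results concern feasibility, whereas those below give nearly the largest possible gap in objective value for \eqref{P}. The unconditional gap of Section~\ref{s:exact} extends the separation of $\vartheta$ from $\alpha$ due to Feige \cite{Fei}; see \cite{Hav} for a related separation of $\vartheta$ from minrank.

The graph built in Section~\ref{s:main} is the usual conflict graph \cite{FGLSS} of a verifier, amplified along the lines of Zuckerman \cite{Zuc}. What is new is that its soundness holds against vectors of polynomial dimension. The proof turns each row of $Y$ into a random proof for the verifier. It then controls all rows at once by a variant of the matrix expander Chernoff bound of Garg, Lee, Song and Srivastava \cite{GLSS}. The dependence on $\epsilon$ comes from the tensor power argument of Alon \cite{Alon}.

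\paragraph{Structure of the paper.}
Section~\ref{s:main} states and proves the rank threshold. Section~\ref{s:exact} deals with exactly feasible solutions. Appendix~\ref{s:app} proves two auxiliary results about matrices.

\subsection{Basic Definitions and Notations}

Logarithms are to base $2$, and $\ln$ is the natural logarithm. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, while $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. The all-ones vector is $\one$, and $\mathbb S^d$ is the space of real symmetric $d\times d$ matrices. Algorithms run in the Turing model, and the exponents $\delta$ and $\gamma$ are fixed rational numbers.

\section{The Rank Threshold}\label{s:main}

This section has three subsections, which respectively state the results, describe the reduction, and analyze it.

\subsection{Problem of Interest and Main Theorem}

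The lower bounds are proved for the following quantity.

\begin{definition}
An \emph{$(r,\epsilon)$-representation} of a vertex set $T$ of $G$ is a family of unit vectors $u_x\in\RR^r$, $x\in T$, such that $|\inner{u_x}{u_y}|\le\epsilon$ whenever $x,y\in T$ are adjacent. The largest size of a set having such a representation is denoted by $\nu(G;r,\epsilon)$.
\end{definition}

Suppose that $X=YY^T$ is $\epsilon$-feasible and that $Y\in\RR^{n\times r}$ has rows $y_i$. Its nonzero rows, once normalized, form an $(r,\epsilon)$-representation. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{support}
\one^TX\one=\Big\|\sum_iy_i\Big\|^2\le\nu(G;r,\epsilon).
\end{equation}

The next result records what standard arguments achieve.

\begin{prop}\label{prop:upper}
The following statements hold for every graph $G$ with $n\ge2$:
\begin{itemize}
\item[(a)] for $\epsilon\in(0,1/2]$, an $\epsilon$-feasible matrix of rank $O(\epsilon^{-2}\log n)$ and value at least $(1-\epsilon)\vartheta(G)$ can be found in randomized time polynomial in $n$ and $1/\epsilon$;
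\item[(b)] $\vartheta_r(G)\ge\vartheta(G)/\lceil n/r\rceil$, and a feasible matrix of rank at most $r$ attaining half of this lower bound can be found in polynomial time.
\end{itemize}
\end{prop}

\begin{proof}
(a) Compute a feasible $YY^T$ of value at least $(1-\epsilon/4)\vartheta(G)$ \cite{GLS}, and let $u_i$ be the normalized nonzero rows of $Y$. With high probability, a Gaussian map into dimension $O(\epsilon^{-2}\log n)$ preserves the squared norms of all $u_i$, all $u_i\pm u_j$, and $\sum_iy_i$ within a factor $1\pm\epsilon/4$ \cite{JL}. Apply it to the rows and rescale to trace one. By polarization the result is $(\epsilon/3)$-feasible, and its value is at least $(1-3\epsilon/4)\vartheta(G)$. This leaves room for rounding.

(b) Split the vertices into $\lceil n/r\rceil$ blocks $B$ of size at most $r$. A feasible $YY^T$ satisfies $\|\sum_{i\in B}y_i\|^2\le\vartheta(G[B])\sum_{i\in B}\|y_i\|^2$. Hence $\vartheta(G)\le\sum_B\vartheta(G[B])$ by Cauchy--Schwarz, and it suffices to solve \eqref{P} on each block.
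\end{proof}

The main theorem shows that the rank in (a) is nearly the smallest at which anything nontrivial can be done.

\begin{thm}\label{thm:main}
For every $\delta\in(0,1/2)$ there is $\gamma\in(0,\delta]$ such that it is NP-hard to distinguish between the following two cases for an $n$-vertex graph $G$:
\begin{itemize}
\item[{\rm(Y)}] $\alpha(G)=\vartheta(G)\ge n^{1-\delta}$;
\item[{\rm(N)}] $\nu(G;r,\epsilon)\le n^\delta$ for all pairs $(r,\epsilon)$ such that
\begin{equation}\label{range}
n^{-\gamma}\le\epsilon\le\frac12,\qquad r\le\frac{\gamma\log n}{\epsilon^2\log(1/\epsilon)}.
\end{equation}
\end{itemize}
\end{thm}

Three comments on Theorem~\ref{thm:main} follow. First, by \eqref{support}, an $\epsilon$-feasible matrix of rank $r$ and value above $n^\delta$ is an easily checked certificate that (N) fails. Finding one under the promise (Y) is therefore NP-hard. Second, the choice $\epsilon=n^{-\gamma}$ allows every $r\le n^{2\gamma}$, and exactly feasible matrices are included. Third, the factor $\log(1/\epsilon)$ also separates Alon's lower bound \cite{Alon} on the dimension of $n$ nearly orthogonal unit vectors from the random construction. Such vectors represent every $n$-vertex graph, so the factor cannot be removed from \eqref{range} without improving that bound.

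The method in \cite{MSC} measures infeasibility in the Euclidean norm and minimizes the AL function
\[
\mathcal L_\beta(X;p):=-\one^TX\one+p^T\mathcal AX+\frac\beta2\|\mathcal AX\|^2
\]
over $\Delta^n$. The following result translates Theorem~\ref{thm:main} into these terms.

\begin{cor}\label{cor:AL}
For every $\delta\in(0,1/2)$ there is $\gamma>0$ such that, given a graph with $\alpha(G)=\vartheta(G)\ge n^{1-\delta}$, it is NP-hard to find $X\in\Delta^n$ of rank at most $n^\gamma$ satisfying either of the inequalities
\begin{equation}\label{either}
\one^TX\one>n^\delta\,(1+n\|\mathcal AX\|),\qquad \mathcal L_{n^2}(X;0)<-n^\delta .
\end{equation}
\end{cor}

A rank-one optimal solution satisfies both inequalities. Moreover, for $w\in[0,1]$, the matrix $w\one\one^T/n$ ignores the graph and has value $nw$ and infeasibility at most $w$. Thus, at every Euclidean tolerance, it is hard to beat the trivial solutions by a factor $2n^\delta$.

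\begin{proof}
Apply Theorem~\ref{thm:main} with $\eta:=\delta/5$ in place of $\delta$. It suffices to show that (N) excludes \eqref{either} when $n$ is large. Let $X\in\Delta^n$ have rank at most $n^\gamma$, and set $a_i:=\sqrt{X_{ii}}$ and $w:=\|\mathcal AX\|$. Let $G'$ be the graph on $\{i:a_i>0\}$ whose edge set $E'$ consists of the $ij\in E$ with $|X_{ij}|>n^{-\gamma}a_ia_j$. Its stable sets have $(\lfloor n^\gamma\rfloor,n^{-\gamma})$-representations, so $\alpha(G')\le n^\eta$. The Motzkin--Straus inequality \cite{MS} then yields
\[
\one^TX\one\le\Big(\sum_ia_i\Big)^2\le\alpha(G')\Big(\sum_ia_i^2+2\sum_{ij\in E'}a_ia_j\Big)\le n^\eta+2n^{1+2\eta}w,
\]
where the last step uses $\gamma\le\eta$ and $\sum_{ij\in E}|X_{ij}|\le nw$. This excludes the first inequality in \eqref{either}. It also gives $\mathcal L_{n^2}(X;0)\ge-n^\eta-2n^{1+2\eta}w+n^2w^2/2\ge-3n^{4\eta}$, which excludes the second.
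\end{proof}

\subsection{Description of the Reduction}

The reduction uses three known results. The first is the PCP theorem with perfect completeness and arbitrarily small amortized free bit complexity.

\begin{prop}[\cite{Has,HK}]\label{prop:pcp}
For every $K\ge1$ there are integers $f,q\ge1$ and $h\ge Kf$ such that SAT has a polynomial-time verifier with the following properties. On a formula $\varphi$, it draws a random string $\omega$ of length $O(\log|\varphi|)$ and nonadaptively reads $q$ bits of a proof. It accepts if the answers lie in a set $\mathrm{Acc}(\omega)\subseteq\{0,1\}^q$ of size at most $2^f$. If $\varphi$ is satisfiable, some proof is always accepted. Otherwise, every proof is accepted with probability at most $2^{-h}$.
\end{prop}

The $q$ positions read may be assumed distinct, since a repeated query can be replaced by a query to a dummy bit that is required to be zero.

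The second result is the existence of somewhere condensers with a constant number of outputs, stated here for sets.

\begin{prop}[\cite{BKSSW,Zuc}]\label{prop:cond}
For all $\eta,\zeta\in(0,1/4]$ there are an integer $C$ and a constant $c>0$ with the following property. For every large $R$, there are an integer $k\in[cR,R]$ and maps $g_1,\dots,g_C:\{0,1\}^R\to\{0,1\}^k$, computable in time polynomial in $R$, such that
\[
|S|\ge2^{\eta R}\quad\Longrightarrow\quad\max_j|g_j(S)|\ge2^{(1-\zeta)k}\qquad\forall\, S\subseteq\{0,1\}^R .
\]
\end{prop}

The third result is the Gabber--Galil bound \cite[Section 8]{HLW}. On every square number of vertices, it provides an explicit $8$-regular multigraph whose transition matrix has all nontrivial eigenvalues bounded in modulus by $5\sqrt2/8<2^{-1/6}$.

Now fix $\delta\in(0,1/2)$. Take $(C,c)$ from Proposition~\ref{prop:cond} with $(\eta,\zeta)=(\delta/2,1/240)$, and then take $(f,q,h)$ from Proposition~\ref{prop:pcp} with $K=\max\{240,2C/\delta\}$.

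\medskip\noindent\rule{\linewidth}{1pt}\\
\textbf{The Reduction}\\[-1ex]
\rule{\linewidth}{1pt}

\noindent\textbf{Input}: a formula $\varphi$.

\noindent\textbf{Output}: a graph $G$.
\begin{itemize}
\item[\bf0.] Let $\Omega=\{0,1\}^\rho$ be the set of random strings, padded so that $\rho\ge h$ is even and sufficiently large. Assume that every $\mathrm{Acc}(\omega)$ is nonempty, as otherwise $\varphi$ is known to be unsatisfiable. List its elements, with repetitions, as $a(\omega,1),\dots,a(\omega,2^f)$.
\item[\bf1.] Set $R=\lceil2\rho/c\rceil$, take $k$ and $g_1,\dots,g_C$ from Proposition~\ref{prop:cond}, and set $t=1+\lfloor(k-\rho)/(3h)\rfloor$.
\item[\bf2.] Place on $\Omega$ the $h$-th power of the Gabber--Galil graph, which has degree $2^{3h}$. Read the first $\rho+3h(t-1)$ bits of a string in $\{0,1\}^k$ as a walk with $t$ vertices. For $z\in\{0,1\}^R$, let $\omega_1(z),\dots,\omega_{Ct}(z)$ be the concatenation of the walks $g_1(z),\dots,g_C(z)$.
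\item[\bf3.] Let the vertices of $G$ be the pairs $(z,\sigma)\in\{0,1\}^R\times[2^f]^{Ct}$. In slot $i\in[Ct]$, the vertex $(z,\sigma)$ \emph{claims} that the proof bits read on $\omega_i(z)$ have the values $a(\omega_i(z),\sigma_i)$.
\item[\bf4.] Join two distinct vertices if they have the same $z$, or if in some slot they claim opposite values for the same proof bit.
\end{itemize}
\noindent\rule{\linewidth}{1pt}\medskip

Since $k\ge2\rho\ge2h$ and $h\ge2Cf/\delta$, the parameters satisfy
\begin{equation}\label{params}
\frac k{6h}<t\le\frac kh,\qquad fCt\le\frac{\delta R}2,\qquad 2^R\le n=2^{R+fCt}\le2^{(1+\delta/2)R}.
\end{equation}
As $R=O(\log|\varphi|)$, the reduction runs in deterministic polynomial time.

\subsection{Proof of Theorem~\ref{thm:main}}

The satisfiable case is immediate.

\begin{lem}\label{lem:yes}
If $\varphi$ is satisfiable, then $\alpha(G)=\vartheta(G)=2^R\ge n^{1-\delta}$.
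\end{lem}

\begin{proof}
Fix a proof that is always accepted. For each $z$, choose one vertex $(z,\sigma)$ whose claims agree with it. These $2^R$ vertices form a stable set. The vertices with a given $z$ form a clique, so $G$ is also covered by $2^R$ cliques. The last inequality follows from \eqref{params}.
\end{proof}

The following proposition is the core of the paper. In its proof, each vector of a representation defines its own random proof for the verifier. There may be too many of these for a union bound. However, their acceptance probabilities are all values of the same quadratic forms in dimension $d^q$, and a matrix inequality charges only for this dimension.

\begin{prop}\label{prop:core}
Let $\gamma_0:=c/(480q)$. If $\varphi$ is unsatisfiable, $d\le n^{\gamma_0}$, and $\epsilon\sqrt d\le1/(4q)$, then $\nu(G;d,\epsilon)\le n^\delta$.
\end{prop}

\begin{proof}
Let $(u_x)_{x\in T}$ be a $(d,\epsilon)$-representation, and define $\psi_x:=u_x^{\otimes q}\in\RR^{d^q}$.

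\emph{Step 1: reading a proof bit from a vector.}
Fix a slot $i$ and a proof position $b$. Every vertex that claims the value $0$ for $b$ in slot $i$ is adjacent to every vertex that claims the value $1$ there. By Lemma~\ref{lem:sep}, there are matrices $M^0_{i,b},M^1_{i,b}\succeq0$ with sum $I$ such that
\begin{equation}\label{read}
u_x^TM^a_{i,b}u_x\ge1-\frac1{4q}\quad\text{whenever $x\in T$ claims the value $a$ for $b$ in slot $i$.}
\end{equation}

\emph{Step 2: the verifier as a quadratic form.}
For $\omega\in\Omega$ with queries $b_1,\dots,b_q$, define
\[
A_i(\omega):=\sum_{a\in\mathrm{Acc}(\omega)}M^{a_1}_{i,b_1}\otimes\cdots\otimes M^{a_q}_{i,b_q}.
\]
The same sum over all of $\{0,1\}^q$ equals $I$, so $0\preceq A_i(\omega)\preceq I$. By \eqref{read}, every $x=(z,\sigma)\in T$ satisfies
\begin{equation}\label{own}
\psi_x^TA_i(\omega_i(z))\psi_x\ge\Big(1-\frac1{4q}\Big)^q\ge\frac34 .
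\end{equation}
Now consider the random proof with independent bits in which bit $b$ equals $a$ with probability $u_x^TM^a_{i,b}u_x$. Since the queries are distinct, this proof is accepted on $\omega$ with probability exactly $\psi_x^TA_i(\omega)\psi_x$. Let $\bar A_i$ be the average of $A_i$ over $\Omega$. The soundness of the verifier gives
\begin{equation}\label{sound}
\psi_x^T\bar A_i\psi_x\le2^{-h}\qquad\forall\, x\in T .
\end{equation}

\emph{Step 3: making the mean small in operator norm.}
The bound \eqref{sound} relies on $\psi_x$ being a tensor power, and $\|\bar A_i\|$ itself need not be small. Let $\Pi_i$ be the spectral projector of $\bar A_i$ for the eigenvalues at most $\mu:=100\cdot2^{-h}$, and set $B_i(\omega):=\Pi_iA_i(\omega)\Pi_i$. Then $0\preceq B_i(\omega)\preceq I$, and the average of $B_i$ has norm at most $\mu$. Relation \eqref{sound} implies $\|(I-\Pi_i)\psi_x\|\le1/10$. Together with \eqref{own}, this shows that every $x=(z,\sigma)\in T$ satisfies
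\begin{equation}\label{half}
\psi_x^TB_i(\omega_i(z))\psi_x=\|A_i(\omega_i(z))^{1/2}\Pi_i\psi_x\|^2\ge\Big(\frac{\sqrt3}2-\frac1{10}\Big)^2\ge\frac12 .
\end{equation}

\emph{Step 4: counting walks.}
For $j\in[C]$, let $\mathcal B_j\subseteq\{0,1\}^k$ consist of the strings whose walk $(w_1,\dots,w_t)$ satisfies
\[
\lambda_{\max}\Big(\sum_{i=1}^tB_{(j-1)t+i}(w_i)\Big)\ge\frac t2 .
\]
A uniform string encodes a stationary walk, so Lemma~\ref{lem:dev} applies with $D=d^q$ and $\lambda=2^{-h/6}$. Since $h\ge240$, its parameter $\kappa$ satisfies
\[
\kappa=20\cdot2^{-h/2}+2^{-h/6}\le2^{1-h/6},\qquad 2\kappa^{1/3}\le2^{4/3-h/18}\le2^{-h/20}.
\]
Moreover, \eqref{params} gives $n\le2^{2R}$, whence $d^q\le2^{cR/240}\le2^{k/240}$, and it gives $ht/20>k/120$. Therefore
\begin{equation}\label{bad}
|\mathcal B_j|\le2^k\,d^q\,2^{-ht/20}<2^{(1-1/240)k}.
\end{equation}

Finally, let $S$ be the set of all $z$ such that $(z,\sigma)\in T$ for some $\sigma$. By \eqref{half}, $g_j(S)\subseteq\mathcal B_j$ for every $j$. Proposition~\ref{prop:cond} and \eqref{bad} then force $|S|<2^{\delta R/2}$. Hence $|T|\le2^{fCt}|S|<2^{\delta R}\le n^\delta$ by \eqref{params}.
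\end{proof}

It remains to extend Proposition~\ref{prop:core} to the whole range \eqref{range}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose an integer $j_0$ with $0.82^{j_0}\le1/(16q^2)$, and a positive rational $\gamma\le\min\{\delta,\gamma_0/(42+2j_0)\}$. If $\varphi$ is satisfiable, then (Y) holds by Lemma~\ref{lem:yes}.

Suppose that $\varphi$ is unsatisfiable, and let $(u_x)_{x\in T}$ be an $(r,\epsilon)$-representation with $(r,\epsilon)$ as in \eqref{range}. Set $j:=\lceil20r\epsilon^2\rceil+j_0$. The vectors $u_x^{\otimes j}$ lie in the space of symmetric tensors, which has dimension $d=\binom{r+j-1}{j}\le(e(r+j)/j)^j$. They thus form a $(d,\epsilon^j)$-representation of $T$, and
\[
d\,\epsilon^{2j}\le\Big(\frac{e\,r\epsilon^2}j+e\,\epsilon^2\Big)^j\le\Big(\frac e{20}+\frac e4\Big)^j\le0.82^j\le\frac1{16q^2}.
\]
In particular $d\le\epsilon^{-2j}$, so \eqref{range} gives
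\[
\log d\le2(20r\epsilon^2+1+j_0)\log(1/\epsilon)\le(42+2j_0)\gamma\log n\le\gamma_0\log n .
\]
Proposition~\ref{prop:core} now yields $|T|\le n^\delta$, which is (N).
\end{proof}

\section{Exactly Feasible Solutions of Larger Rank}\label{s:exact}

For exactly feasible solutions, a different argument gives explicit exponents. The first subsection describes the construction and states the result, and the second contains the proof.

\subsection{Description of the Construction and Main Theorem}

Let $H$ be a graph with $N\ge2$ vertices. The \emph{random product} $G(H,t,n)$, in the spirit of \cite{BS,Fei}, has vertex set $[n]$. Each vertex $j$ receives an independent uniform label $x^j\in V(H)^t$. Two vertices $j,l$ are adjacent if $x^j_i$ and $x^l_i$ are adjacent in $H$ for some $i\in[t]$.

\begin{thm}\label{thm: exact}
The following statements hold for every $\delta\in(0,1/2)$:
\begin{itemize}
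\item[(a)] for every large $n$, there is an $n$-vertex graph $G$ such that $\vartheta(G)\ge n^{1-\delta}$ and $\vartheta_r(G)\le n^\delta r^2$ for all $r\ge1$;
\item[(b)] for $\gamma\in[0,1/4]$ and $r=\lfloor n^\gamma\rfloor$, no randomized polynomial-time algorithm distinguishes $\alpha(G)\ge n^{1-\delta}/r^{1.8}$ from $\vartheta_r(G)\le n^\delta r^2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{itemize}
\end{thm}

Two comments on Theorem~\ref{thm: exact} follow. First, part (b) makes it hard to compete at rank $r$ with the best rank-one solution within a factor smaller than $n^{1-2\delta}/r^{3.8}$. Proposition~\ref{prop:upper}(b) achieves $O(n/r)$. The exact exponent of $r$ is left open in both parts. Second, the number $1.8$ enters only through the inequality $0.29>2^{-1.8}$ in the proof. Starting instead from the recent preprint \cite{OAI} on three-colorable graphs would replace it by $\log3$.

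\subsection{Proof of Theorem~\ref{thm: exact}}

Suppose that $\alpha(H)\le sN$. Let $\mathrm{Bin}(t,s)$ denote a binomial random variable, and define
\[
\pi_r:=\Pr[\mathrm{Bin}(t,s)\ge t-\log r].
\]
An \emph{$r$-system} is a family of subspaces $V_{i,v}\subseteq\RR^r$, for $i\in[t]$ and $v\in V(H)$, such that $V_{i,v}\perp V_{i,w}$ whenever $vw$ is an edge of $H$. It \emph{accepts} $x\in V(H)^t$ if $\bigcap_iV_{i,x_i}\ne\{0\}$.

\begin{lem}\label{lem:halve}
An $r$-system accepts at most a fraction $\pi_r$ of $V(H)^t$.
\end{lem}

\begin{proof}
Reveal a uniform $x$ one coordinate at a time. Set $W_0:=\RR^r$ and $W_i:=W_{i-1}\cap V_{i,x_i}$, and call step $i$ \emph{slow} if $\dim W_i>\frac12\dim W_{i-1}$. Two orthogonal subspaces of $W_{i-1}$ cannot both have more than half of its dimension. Hence the values of $x_i$ that make step $i$ slow form a stable set of $H$, and the step is slow with conditional probability at most $s$. The number of slow steps is thus stochastically dominated by $\mathrm{Bin}(t,s)$. If $x$ is accepted, at most $\log r$ steps are not slow.
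\end{proof}

The next lemma passes from all labels to the sampled ones. It counts zero patterns, as is done in \cite{GRW,ABGMM} for the minrank of random graphs.

\begin{lem}\label{lem:sample}
Let $G=G(H,t,n)$ and $k_r:=\lceil tNr^2\log(rN^t+1)\rceil$. If $\pi_r\le n^{-2}$, then $\Pr[\nu(G;r,0)\ge k_r]\le(2/n)^{k_r}$.
\end{lem}

\begin{proof}
Given an $(r,0)$-representation of a set $T$, the subspaces $V_{i,v}:=\operatorname{span}\{u_j:j\in T,\ x^j_i=v\}$ form an $r$-system that accepts $x^j$ for all $j\in T$.

Let $P_{i,v}$ be the orthogonal projectors onto the subspaces of an $r$-system. The system accepts $x$ if and only if $\det\sum_i(I-P_{i,x_i})=0$. These determinants are $N^t$ polynomials of degree at most $r$ in $tNr^2$ variables. By \cite{RBG}, any $M$ polynomials of degree at most $r$ in $p$ variables have at most $\binom{Mr+p}{p}\le(Mr+1)^p$ zero patterns. Hence $r$-systems give rise to at most $2^{k_r}$ distinct accepted sets.

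By Lemma~\ref{lem:halve}, a fixed accepted set contains the labels of at least $k_r$ vertices with probability at most $\binom n{k_r}n^{-2k_r}\le n^{-k_r}$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: exact}]
Recall from \eqref{support} that $\vartheta_r(G)\le\nu(G;r,0)$.

(a) Let $M:=\lceil n^{\delta/2}\rceil$ and $t:=\lceil20\log n\rceil$. Let $H$ be the perfect matching on the signed coordinate vectors $\pm e_1,\dots,\pm e_M\in\RR^M$ that joins $e_b$ to $-e_b$. Then $s=1/2$, and Hoeffding's inequality gives $\pi_r\le\exp(-2(0.45)^2t)\le n^{-2}$ for $r\le n$. For large $n$ and all $r\le n$ we have $2\le k_r\le n^\delta r^2$. By Lemma~\ref{lem:sample}, with probability at least $1-4/n$ the graph $G=G(H,t,n)$ satisfies $\vartheta_r(G)\le n^\delta r^2$ for all $r\le n$. For $r>n$ this bound is trivial.

To bound $\vartheta(G)$ from below, let $J:=\lceil6/\delta\rceil$ and $z_i^{jl}:=\inner{x^j_i}{x^l_i}\in\{0,\pm1\}$. Except with probability at most $n^2(t/M)^{J+1}=o(1)$, every pair $j\ne l$ has at most $J$ indices $i$ with $z_i^{jl}\ne0$. In that event, the vectors
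\[
y_j:=\bigoplus_{S\subseteq[t],\,|S|\le J}\ \bigotimes_{i\in S}x^j_i
\qquad\text{satisfy}\qquad
\inner{y_j}{y_l}=\prod_{i=1}^t(1+z_i^{jl})\quad\forall\, j\ne l .
\]
This product vanishes on the edges of $G$. All the $y_j$ have the same squared norm $\Lambda\le(t+1)^J$, and their coordinate $S=\emptyset$ equals one. Their Gram matrix divided by $n\Lambda$ is therefore feasible for \eqref{P}, with value at least $n/\Lambda\ge n^{1-\delta}$ for large $n$.

(b) Let $s:=2^{-12/\delta}$. By the 2-to-2 games theorem \cite{KMS1,DKKMS,KMS2}, for every $\eta>0$ it is NP-hard to distinguish $\alpha(H)\ge(1-1/\sqrt2-\eta)N$ from $\alpha(H)\le\eta N$. In particular, it is NP-hard to distinguish $\alpha(H)\ge0.29N$ from $\alpha(H)\le sN$. Given such a graph $H$ with $N$ large, set
\[
n:=N^{\lceil2/\delta\rceil},\qquad r:=\lfloor n^\gamma\rfloor,\qquad \ell:=\lceil(\delta/4)\log n\rceil,\qquad t:=\lfloor\log r\rfloor+\ell,
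\]
and sample $G=G(H,t,n)$.

Suppose that $H$ has a stable set $Q$ with $|Q|\ge0.29N$. The vertices with labels in $Q^t$ form a stable set of $G$. Their number is binomial, with mean at least $n2^{-1.8t}\ge n^{1-0.45\delta}/(4r^{1.8})$. This mean tends to infinity, so $\alpha(G)\ge n^{1-\delta}/r^{1.8}$ with probability $1-o(1)$.

Suppose instead that $\alpha(H)\le sN$. For large $N$ we have $\pi_r\le2^ts^\ell\le2rn^{\delta/4}n^{-3}\le n^{-2}$, and also $k_r\le n^\delta r^2$ because $N\le n^{\delta/2}$. Lemma~\ref{lem:sample} gives $\vartheta_r(G)\le n^\delta r^2$ with probability $1-o(1)$.
\end{proof}

\appendix
\section{Technical Results}\label{s:app}

This appendix proves the two facts used in Proposition~\ref{prop:core}.

\subsection{Separation of Nearly Orthogonal Sets}

The minimax argument below is familiar from quantum state discrimination \cite{GW}.

\begin{lem}\label{lem:sep}
Let $U_0,U_1$ be finite sets of unit vectors in $\RR^d$ such that $|\inner uv|\le\epsilon$ for all $u\in U_0$ and $v\in U_1$. Then there are $M^0,M^1\succeq0$ with $M^0+M^1=I$ such that $u^TM^au\ge1-\epsilon\sqrt d$ for $a\in\{0,1\}$ and all $u\in U_a$.
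\end{lem}

\begin{proof}
If one set is empty, take $M^0\in\{0,I\}$. Otherwise, let $K_a$ be the convex hull of $\{uu^T:u\in U_a\}$. For $Z_0\in K_0$ and $Z_1\in K_1$ we have $\tr(Z_0-Z_1)=0$ and $\tr(Z_0Z_1)\le\epsilon^2$. The Powers--St{\o}rmer inequality $\|Z_0^{1/2}-Z_1^{1/2}\|_F^2\le\|Z_0-Z_1\|_*$ \cite{PS} then gives
\begin{align*}
\max_{0\preceq M\preceq I}\tr\big(M(Z_0-Z_1)\big)&=\tfrac12\|Z_0-Z_1\|_*\ge1-\tr(Z_0^{1/2}Z_1^{1/2})\\
&\ge1-\sqrt d\,\|Z_0^{1/2}Z_1^{1/2}\|_F\ge1-\epsilon\sqrt d .
\end{align*}
By the minimax theorem, a single $M$ with $0\preceq M\preceq I$ satisfies $u^TMu-v^TMv\ge1-\epsilon\sqrt d$ for all $u\in U_0$ and $v\in U_1$. Both terms lie in $[0,1]$, so $M^0:=M$ and $M^1:=I-M$ are as required.
\end{proof}

\subsection{Large Deviations of Matrix Sums along Expander Walks}

The Hoeffding-type bound of \cite{GLSS} decays by at most a fixed factor per step. Proposition~\ref{prop:core} needs a factor that is polynomially small in the mean and in the second eigenvalue. The following variant provides this, using the interpolation on a half-disk from \cite{GLSS}.

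\begin{lem}\label{lem:dev}
Let $W$ be a symmetric transition matrix on a finite set $\Omega$, whose norm on functions of mean zero is at most $\lambda$. Let $w_1,\dots,w_t$ be a walk with uniform starting point. For $i\in[t]$, let $B_i:\Omega\to\mathbb S^D$ satisfy $0\preceq B_i(\omega)\preceq I$ and $\|\EE_\omega B_i(\omega)\|\le\mu$, where $\omega$ is uniform. If $\kappa:=2\sqrt\mu+\lambda\in(0,1)$, then
\[
\Pr\Big[\lambda_{\max}\Big(\sum_{i=1}^tB_i(w_i)\Big)\ge\frac t2\Big]\le D\,(2\kappa^{1/3})^t .
\]
\end{lem}

\begin{proof}
Define $\theta>0$ by $e^{2\theta}=1/\kappa$. Let $\Lambda$ be the eigenvalue in the statement, and for $z\in\mathbb C$ let $F(z):=e^{zB_1(w_1)}\cdots e^{zB_t(w_t)}$.

First fix the walk. The function $v(z):=\ln\|F(z)\|$ is continuous and subharmonic. It vanishes on the imaginary axis, where $F$ is unitary. Extend its values on the right half of the circle $|z|=\theta$ to the left half so that they are odd under $z\mapsto-\bar z$. The Poisson integral of these data vanishes on the imaginary diameter, and hence dominates $v$ on the right half-disk. Thus, for $0<x<\theta$,
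\[
v(x)\le\frac1{2\pi}\int_{-\pi/2}^{\pi/2}v(\theta e^{\mathrm i\phi})\,[P_x(\phi)-P_x(\pi-\phi)]\,d\phi,\qquad
P_x(\phi):=\frac{\theta^2-x^2}{\theta^2-2\theta x\cos\phi+x^2}.
\]
As $x\downarrow0$, we have $v(x)=x\Lambda+O(x^2)$, and the bracket equals $4(x/\theta)\cos\phi+O(x^2)$ uniformly in $\phi$. It follows that $\pi\theta\Lambda/4\le\int v(\theta e^{\mathrm i\phi})\,d\tau(\phi)$, where $d\tau:=\frac12\cos\phi\,d\phi$ is a probability measure on $[-\pi/2,\pi/2]$. By Jensen's inequality,
\begin{equation}\label{interp}
e^{\pi\theta\Lambda/2}\le\int\|F(\theta e^{\mathrm i\phi})\|_F^2\,d\tau(\phi).
\end{equation}

Next fix $z$ with $|z|=\theta$, and write $U_i(\omega):=e^{zB_i(\omega)}$. For $Z:\Omega\to\mathbb C^{D\times D}$, let $\|Z\|_{L^2}^2:=\EE_\omega\|Z(\omega)\|_F^2$. Define
\[
Z_{t+1}\equiv I,\qquad Z_i(\omega):=U_i(\omega)\,(WZ_{i+1})(\omega)\,U_i(\omega)^* .
\]
The Markov property gives $\EE\|F(z)\|_F^2=\EE_\omega\tr Z_1(\omega)\le\sqrt D\,\|Z_1\|_{L^2}$.

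Decompose $WZ_{i+1}=\bar Z+Z'$, where $\bar Z$ is the mean of $Z_{i+1}$. Then $\|\bar Z\|_F\le\|Z_{i+1}\|_{L^2}$ and $\|Z'\|_{L^2}\le\lambda\|Z_{i+1}\|_{L^2}$. We have $\|U_i(\omega)\|\le e^\theta$. Since $|e^{zb}-1|\le be^\theta$ for $b\in[0,1]$, we also have $\EE_\omega(U_i-I)^*(U_i-I)\preceq e^{2\theta}\mu I$. Applying these bounds to the identity
\[
Z_i=\bar Z+(U_i-I)\bar ZU_i^*+\bar Z(U_i-I)^*+U_iZ'U_i^*
\]
yields
\[
\|Z_i\|_{L^2}\le\big(1+e^{2\theta}(2\sqrt\mu+\lambda)\big)\|Z_{i+1}\|_{L^2}=2\|Z_{i+1}\|_{L^2}.
\]
Hence $\EE\|F(z)\|_F^2\le D2^t$. Markov's inequality and \eqref{interp} now give
\[
\Pr[\Lambda\ge t/2]\le D2^te^{-\pi\theta t/4}=D(2\kappa^{\pi/8})^t,
\]
and the result follows because $\pi/8>1/3$ and $\kappa<1$.
\end{proof}

\end{document}
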